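# On the Number of Users Needed to Force the Field Characteristic in Linear Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear coding can be optimal for an index coding instance in one field characteristic and in no other. Known instances of this kind have 29 users for characteristic three, and on the order of $p^2$ users for characteristic $p$. In this paper, we determine how many users are needed. Say that a symmetric-rate unicast instance *selects* $p$ if a vector linear code attains its maximum acyclic induced subgraph bound in characteristic $p$, while its linear broadcast rate is strictly larger in every other characteristic. We prove that the smallest such instance has $\sqrt{K(p)}+O(K(p)^{1/4})$ users, where $K(p)$ is the Kolmogorov complexity of $p$. For almost all primes, this is $(1+o(1))\sqrt{\log_2 p}$, and the same number of users is necessary and sufficient for selecting all characteristics other than $p$. Requiring the broadcast rate to be three changes these sizes by at most a constant factor. In contrast, if the rate is bounded by a fixed $r\ge3$ and the optimal code must be scalar, then the smallest instance selecting $p$ has $\Theta(\log p/\log\log p)$ users for almost all $p$.

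**Index Terms**—Index coding, vector linear codes, field characteristic, Kolmogorov complexity, broadcast with side information.

## I. Introduction

In the index coding problem of Birk and Kol [1], a server broadcasts to $m$ users, each of which requests one message and already holds some of the others. The goal is to minimize the length of the broadcast. The best rate of a linear code depends on the characteristic of the field. This dependency underlies the classical examples in which linear codes are insufficient for network coding [2] and index coding [3], [4].

Much work has gone into exhibiting the dependency with few users. Sharififar, Sadeghi and Aboutorab gave a unicast instance with 10 users for which linear coding is optimal only in characteristic two [5]. In [6], they constructed two instances with 29 users each, for which linear coding is optimal exactly in, and exactly outside, characteristic three. They note that generic reductions from the underlying matroids would use more than 1000 users. Their extension to every prime $p$ uses on the order of $p^2$ users [7]. This raises the question studied here: *what is the least number of users that forces characteristic $p$?*

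Related constructions are known for networks and matroids. Every finite or cofinite set of characteristics can be prescribed by a network [8], [9], and characteristic-dependent rank inequalities bound the rate in the excluded characteristics [10], [11]. Brylawski constructed rank-three matroids with $O(\log p)$ elements that force characteristic $p$ [12]. These constructions spend at least one element on each arithmetic operation. However, an index coding instance with $m$ users is specified by $m(m-1)$ bits, so counting only gives a lower bound of about $\sqrt{\log_2p}$ users.

In this paper, we show that the counting bound is correct, including its leading constant. The idea is to store the digits of $p$ in the side information between *pairs* of users, and to add a much smaller group of users that forces every optimal vector linear code to read them. Storing a program for $p$ in place of its digits gives the answer for every prime.

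Several ingredients come from earlier work. Encoding equations by incidences is the von Staudt construction; see [13] for matrix coefficients. Rank approximations are treated in [14], and our limit ring is of the type used in [15]. Machines with a history tape and finite quotients of their presentations go back to Bennett [16] and Gurevich [17]. Undecidability results for matroid representation and index coding appear in [14], [18]. Matching a counting bound by table lookup follows the spirit of Lupanov's circuit bound [19].

### A. Summary of Contributions

1. We determine the least size of an instance that selects $p$, up to a lower-order term, for every prime. The upper bound extends to every finite or cofinite set of primes (Theorem 1). In the excluded characteristics, the optimal rate cannot even be approached as the block length grows.
2. We show that broadcast rate three suffices, at the cost of a constant factor in size. For almost all primes, scalar codes of bounded rate need almost quadratically more users (Theorem 2).
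3. We deduce that the largest prime selected with $m$ users outgrows every computable function of $m$ (Corollary 1).

The paper is organized as follows.

| Section | Content |
|---|---|
| II, III | Definitions and main results |
| IV | Reduction from ring equations to index coding |
| V | Storing a word of length $L$ with about $\sqrt L$ users |
| VI | Instances with prescribed characteristics |
| VII | Lower bounds, and the case of scalar codes |
| Appendices | Proofs of Lemmas 1–3 and Proposition 3(b) |

## II. System Model and Background

### A. Notation

We write $[m]=\{1,\dots,m\}$, and logarithms are to base two. Rings are associative and have an identity, and $M_t(R)$ is the ring of $t\times t$ matrices over $R$. A ring is *directly finite* if $xy=1$ implies $yx=1$. The $a$-th unit column is $e_a$. A property holds for *almost all primes* if it fails for $o(x/\log x)$ primes up to $x$.

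We fix an optimal partial computable function $U$ from binary words to integers [20]. The Kolmogorov complexity $K(n)$ is the length of a shortest word $\sigma$ with $U(\sigma)=n$. It satisfies $K(n)\le\log n+O(1)$.

### B. Linear Index Code

An instance is a family $\mathcal I=\{B_i,\ i\in[m]\}$ with $B_i\subseteq[m]\setminus\{i\}$. User $i$ requests message $i$ and knows all other messages outside its *interfering set* $B_i$. All messages have the same length $t$.

**Definition 1 (Linear Index Code).** A $(t,\rho)$ linear code over $\mathbb F_q$ consists of encoding matrices $H_i\in\mathbb F_q^{\rho\times t}$ and decoding matrices $W_i\in\mathbb F_q^{t\times\rho}$ such that
$$W_iH_i=I_t,\qquad W_iH_j=0\quad(j\in B_i).$$
The server sends $\sum_iH_ix_i$. The rate of the code is $\rho/t$, and the code is *scalar* if $t=1$.

This is equivalent to the rank condition used in [6]. Let $\lambda_q(\mathcal I)$ be the infimum of the rates of linear codes over $\mathbb F_q$, and let $\beta(\mathcal I)$ be the infimum over all codes.

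A set $M$ of users is *acyclic* if it can be ordered so that each $B_i$, $i\in M$, contains all later members of $M$. It is *independent* if $M\setminus\{i\}\subseteq B_i$ for all $i\in M$. The largest size of an acyclic set is the maximum acyclic induced subgraph (MAIS) bound, and [21]
$$\beta_{\rm MAIS}(\mathcal I)\le\beta(\mathcal I)\le\lambda_q(\mathcal I).$$

### C. Selecting Characteristics

As in [6], optimality is certified by the MAIS bound.

**Definition 2 (Selected Set).** Instance $\mathcal I$ *selects* a nonempty set $P$ of primes if, for every finite field $\mathbb F_q$,

- when its characteristic is in $P$, some linear code over $\mathbb F_q$ has rate $\beta_{\rm MAIS}(\mathcal I)$;
- otherwise, $\lambda_q(\mathcal I)>\beta_{\rm MAIS}(\mathcal I)$.

Such an instance has $\beta(\mathcal I)=\beta_{\rm MAIS}(\mathcal I)$, so linear coding is optimal for it exactly in the characteristics in $P$.

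**Definition 3 (Minimum Sizes).** Let $m^+(p)$ be the least number of users of an instance selecting $\{p\}$. Let $m^-(p)$ be the same for the set of all primes other than $p$. Define $m_3^\pm(p)$ by also requiring $\beta(\mathcal I)=3$. Let $s_r(p)$ be the least number of users of an instance with $\beta(\mathcal I)\le r$ that selects $\{p\}$ and has an optimal scalar linear code over some finite field.

## III. Main Results

**Theorem 1.**

*(a) For every $n\ge2$, there are instances $\mathcal I_n^+$ and $\mathcal I_n^-$ that select, respectively, the primes dividing $n$ and the primes not dividing $n$. As $n\to\infty$, each has at most $\sqrt{K(n)}+O(K(n)^{1/4})$ users.*

*(b) As $p\to\infty$ through all primes,*
$$m^+(p)=\sqrt{K(p)}+O\big(K(p)^{1/4}\big).$$

*(c) For almost all primes $p$,*
$$\sqrt{\log p}-1\le m^\pm(p)\le\sqrt{\log p}+O\big((\log p)^{1/4}\big).$$

*Proof.* Part (a) follows from Propositions 2 and 3(b), applied to a shortest program for $n$. It gives the upper bounds in (b) and (c). The lower bounds are Proposition 4. ∎

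**Theorem 2.**

*(a) The two sets in Theorem 1(a) are also selected by instances with broadcast rate three and $O(\sqrt{K(n)})$ users. Moreover, $m_3^+(p)=\Theta(\sqrt{K(p)})$ as $p\to\infty$, and $m_3^\pm(p)=\Theta(\sqrt{\log p})$ for almost all primes.*

*(b) For each fixed $r\ge3$, we have $s_r(p)=\Theta(\log p/\log\log p)$ for almost all primes.*

*Proof.* Part (a) follows from Propositions 2, 3(b) and 4. Part (b) is Proposition 5. ∎

**Corollary 1.** *Let $f$ be a total computable function. For all large $m$, some instance with broadcast rate three and at most $m$ users selects a single prime larger than $f(m)$.*

*Proof.* The least prime above $f(m)$ has complexity at most $\log m+O(1)$. Apply Theorem 2(a). ∎

**Remark 1.** Rate three cannot be lowered. An instance of rate one is solved by sending the sum of its messages. An instance of rate two has a scalar code of length two over every sufficiently large field [22].

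**Remark 2.** Shortest programs cannot be found effectively. Using Proposition 3(a) in place of 3(b) gives explicit versions of all the instances above, with $\log n$ in place of $K(n)$. They are constructed in time polynomial in $\log n$, and have optimal codes of block length $O(\log n)$.

## IV. On the Reduction from Ring Equations to Index Coding

In this section, Lemmas 1–3 translate equations in noncommuting variables into interfering sets. Their proofs are in Appendix A.

### A. Solutions over a Ring

Every instance that we construct has a *frame*: an independent set of $r$ users, which also index $r$ coordinates.

**Definition 4 (Solution of an Instance).** A solution of an instance with frame $[r]$ over a ring $R$ assigns a column $u_i\in R^{r\times1}$ and a row $w_i\in R^{1\times r}$ to each user, such that
$$w_iu_i=1,\qquad w_iu_j=0\ \ (j\in B_i),\qquad u_a=e_a,\ \ w_a=e_a^T\ \ (a\in[r]).$$

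**Lemma 1.** *Let $\mathcal I$ have frame $[r]$.*

*(a) A solution over $M_t(\mathbb F_q)$ gives a $(t,rt)$ linear code, and then $\beta_{\rm MAIS}(\mathcal I)=r$.*

*(b) If $\lambda_q(\mathcal I)=r$, then $\mathcal I$ has a solution over a nonzero directly finite $\mathbb F_q$-algebra.*

### B. Points and Hyperplanes

Let $i$ be a user outside the frame, and let $a\in[r]$. Putting $i$ in $B_a$ imposes $u_i(a)=0$, and putting $a$ in $B_i$ imposes $w_i(a)=0$. We can therefore prescribe sets containing the supports of $u_i$ and $w_i$. We call them the *column support* and the *row support* of $i$.

Let $a\in Z\subseteq[r]$. A *point* with pivot $a$ and support $Z$ is a user with column support $Z$ and row support $\{a\}$. A *hyperplane* with pivot $a$ and support $Z$ is a user with row support $Z$ and column support $\{a\}$.

In both cases $w_i(a)u_i(a)=1$, so both entries are units if $R$ is directly finite. Replacing $(u_i,w_i)$ by $(u_i\gamma^{-1},\gamma w_i)$ for a suitable unit $\gamma$ makes both entries $1$. We always normalize in this way, and identify a point with its column and a hyperplane with its row.

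To *place* user $j$ on user $i$ is to put $j$ in $B_i$, which imposes $w_iu_j=0$. Interfering sets contain only what the frame, the supports and the placements require.

We may also *rescale coordinates*. For an invertible diagonal matrix $\Delta$, replace every $u_i$ by $\Delta u_i$ and every $w_i$ by $w_i\Delta^{-1}$, and normalize again, including the frame users. The result is still a solution.

### C. Systems of Equations

**Definition 5 (System).** A system $\Pi$ consists of

- finitely many variables, including $\mathbf0$ and $\mathbf1$, which must take the values $0$ and $1$;
- *gates* $z=yx+v$, where $x,y,z,v$ are variables, not necessarily distinct;
- *zero relations* $yx=0$, where $x,y$ are variables.

Its *size* is the number of variables and gates. Zero relations are not counted.

An addition, subtraction, multiplication or equality costs one gate. For instance, $z=y-x$ is the gate $y=\mathbf1x+z$. We therefore describe systems by polynomial equations, and count the ring operations needed to evaluate them.

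**Example 1.** The gates $z=\mathbf1\cdot\mathbf1+\mathbf1$ and $\mathbf0=\mathbf1\cdot z+\mathbf1$ express $1+1+1=0$, the identity that characterizes the first instance of [6].

**Lemma 2.** *Let $r\in\{3,5\}$, and let $\Pi$ have size $s$. There is an instance $\mathcal I(\Pi)$ with frame $[r]$ and $O(s)$ users with the following properties. It has a point $P_{ab}(x)$ and a hyperplane $A_{ab}(x)$ for every variable $x$ and all distinct $a,b\in[r]$.*

*(a) Every solution of $\Pi$ over a ring gives a solution of $\mathcal I(\Pi)$ over that ring in which*
$$P_{ab}(x)=e_a+e_bx,\qquad A_{ab}(x)=e_b^T-xe_a^T.\tag{1}$$

*(b) Every solution of $\mathcal I(\Pi)$ over a directly finite ring can be rescaled to satisfy (1) for some solution of $\Pi$.*

Since zero relations cost no users, $O(k)$ users can carry $k^2$ independent choices. This will suffice for Theorem 2. To obtain the leading constant in Theorem 1, we need almost every ordered pair of users to carry a choice. The next lemma provides this.

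**Lemma 3.** *Let $\Pi$ have size $s$, and let $x_c,x'_c,y_c,y'_c$ $(c\in\mathbb Z_k)$ be variables of $\Pi$. Put*
$$\pi(c,a,c',a')=y_c\,y'_a\,x'_{a'}\,x_{c'}.$$
*Let $\mathcal Z\subseteq\mathbb Z_k^4$ be any set of quadruples $(c,a,c',a')$ with $c\ne c'$. There is an instance with a frame of size $k+5$ and $k^2+O(k+s)$ users such that:*

*(a) A solution of $\Pi$ in which $\pi$ vanishes on $\mathcal Z$, and on all quadruples with $c=c'$, gives a solution of the instance over the same ring.*

*(b) A solution of the instance over a directly finite ring gives a solution of $\Pi$ over that ring in which $\pi$ vanishes on $\mathcal Z$.*

## V. Storing a Word in an Index Coding Instance

This section shows how about $\sqrt L$ users can force a recurrence of length $L$ whose steps are chosen by an arbitrary binary word.

**Definition 6 (Scheme).** A scheme $\Sigma$ consists of finitely many noncommuting variables, integer polynomial equations, and *loops*. A loop is a tuple $(y,y',F_0,F_1)$. Here $y,y'$ are variables, and $F_0(Y),F_1(Y)$ are integer polynomials in the variables and one further indeterminate $Y$.

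For a binary word $\sigma=\sigma_0\cdots\sigma_{L-1}$, each loop defines
$$y_0=y,\qquad y_{\nu+1}=F_{\sigma_\nu}(y_\nu)\quad(0\le\nu<L).$$
We write $\Sigma[\sigma]$ for the equations of $\Sigma$ together with the equation $y'=y_L$ for each loop.

**Proposition 1.** *Fix $\Sigma$. For every word $\sigma$ of length $L\ge1$, there are two instances. The first has at most $\sqrt L+O(L^{1/4})$ users. The second has $O(\sqrt L)$ users and a frame of size three. Each of them, with $r$ the size of its frame, satisfies the following for every $q$.*

*(a) If $\Sigma[\sigma]$ has a solution over $M_t(\mathbb F_q)$, then the instance has a linear code over $\mathbb F_q$ of rate $r$ and block length $O(Lt)$.*

*(b) If $\lambda_q=r$, then $\Sigma[\sigma]$ has a solution over a nonzero $\mathbb F_q$-algebra.*

*Proof.* Take $h=4$ for the first instance and $h=2$ for the second. Put $k=\lceil L^{1/h}\rceil+1$ and $N=k^h$, so that $L\le N-k^{h-1}$. Write each position $0\le\nu<N$ as $\nu=\sum_{j=0}^{h-1}d_jk^j$ in base $k$. Set $\sigma_\nu=0$ for $\nu\ge L$.

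Starting from the equations of $\Sigma$, we build a system of size $O(k)$ together with a family of *table relations*. As we go, we determine its solutions over an arbitrary directly finite ring $R$.

*Step 1: positions.* For $0\le j<h$, add variables $S_j,f_j$, and put $f_{j,d}=S_j^df_jS_j^{k-d}$ for $0\le d<k$. Impose
$$S_j^k=1,\qquad f_j^2=f_j,\qquad \sum_{d=0}^{k-1}f_{j,d}=1,\qquad f_jf_{j,d}=0\quad(0<d<k).$$
Require $S_j,f_j$ to commute with $S_{j'},f_{j'}$ for $j'\neq j$, and with every variable of $\Sigma$. This takes $O(k)$ gates.

For fixed $j$, the elements $S_j^df_jS_j^{-d'}$ form a full set of $k\times k$ matrix units. The $h$ sets commute, so they define a unital homomorphism
$$M_N(\mathbb Z)=M_k(\mathbb Z)^{\otimes h}\longrightarrow R.$$
Here $S_j$ is the image of the cyclic shift of digit $j$, and $f_{j,d}$ is the image of the projection onto the positions with $d_j=d$. In particular, the elements $E_\nu=\prod_jf_{j,d_j}$ are orthogonal idempotents with sum $1$.

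The image of the cyclic shift $\nu\mapsto\nu+1\pmod N$ is
$$S=T_0T_1\cdots T_{h-1},\qquad T_j=1+(S_j-1)\prod_{j'<j}f_{j',k-1}.$$
It is invertible and satisfies $SE_\nu=E_{\nu+1}S$. For $0\le w<N$ with digits $w_j$, we also have
$$\Phi_w:=\sum_{\nu<w}E_\nu=\sum_j\Big(\sum_{d<w_j}f_{j,d}\Big)\prod_{j'>j}f_{j',w_{j'}}.$$
Thus $S$, and any one $E_\nu$ or $\Phi_w$, can be computed with $O(k)$ gates.

*Step 2: the word.* Let $w$ be the number of ones in $\sigma$. Add variables $D,X,X'$. Require $D$ to commute with all $f_{j,d}$, and impose
$$D^2=D,\qquad XDX'=\Phi_w.$$
This takes $O(k)$ gates. The table relations are
$$E_\nu D=0\qquad\text{for all }0\le\nu<N\text{ with }\sigma_\nu=0.\tag{2}$$

We claim that $D$ equals $D_\sigma:=\sum_\nu\sigma_\nu E_\nu$. By (2), we have $D=D_\sigma D=DD_\sigma$. A permutation matrix conjugates $\Phi_w$ to $D_\sigma$, so $D_\sigma=X_1DX_2$ for some $X_1,X_2\in R$. Put $Z_1=D_\sigma X_1D$ and $Z_2=DX_2D_\sigma$. Both lie in $D_\sigma RD_\sigma$, and $Z_1Z_2=D_\sigma$. Hence
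$$(Z_1+1-D_\sigma)(Z_2+1-D_\sigma)=1.$$
By direct finiteness the factors can be exchanged, which gives $Z_2Z_1=D_\sigma$. Since $DZ_2=Z_2$, we obtain $DD_\sigma=D_\sigma$. Therefore $D=D_\sigma$.

*Step 3: the loops.* For each loop, add a variable $Y$ and impose
$$YE_0=yE_0,\qquad YE_L=y'E_L,\tag{3}$$
$$YS\,\Phi_L=S\big(F_0(Y)(1-D)+F_1(Y)D\big)\Phi_L.\tag{4}$$
The variables of $\Sigma$, and hence all $y_\nu$, commute with the image of $M_N(\mathbb Z)$. We show by induction that $YE_\nu=y_\nu E_\nu$ for $0\le\nu\le L$.

The case $\nu=0$ is in (3). Suppose that the claim holds for some $\nu<L$. Moving $E_\nu$ from right to left through each monomial gives $F_b(Y)E_\nu=F_b(y_\nu)E_\nu$ for $b=0,1$. Multiplying (4) on the right by $E_\nu$ now gives $YSE_\nu=y_{\nu+1}SE_\nu$. Since $SE_\nu=E_{\nu+1}S$ and $S$ is invertible, the claim follows for $\nu+1$.

By (3), we get $(y'-y_L)E_L=0$. Conjugating by all powers of $S$ and summing gives $y'=y_L$. Thus every solution of Steps 1–3 over $R$ contains a solution of $\Sigma[\sigma]$.

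Conversely, a solution of $\Sigma[\sigma]$ over $M_t(\mathbb F_q)$ extends to a solution of Steps 1–3 over $M_N(M_t(\mathbb F_q))$. Repeat each variable of $\Sigma$ along the diagonal, and use the standard shifts and projections for $S_j,f_j$. Take $D=D_\sigma$, suitable permutation matrices $X,X'$, and $Y=\sum_{\nu\le L}y_\nu E_\nu$.

*Step 4: the instances.* For $h=2$, introduce $k$ variables equal to $f_{1,d}D$. Each relation in (2) is then a zero relation $f_{0,d_0}\cdot(f_{1,d_1}D)=0$. Lemma 2 with $r=3$ gives an instance with $O(k)=O(\sqrt L)$ users.

For $h=4$, read digits modulo $k$ and put
$$g_c=\sum_{d\in\mathbb Z_k}f_{2,d}\,f_{3,c-d-1}=S_3^c\,g_0\,S_3^{-c}.$$
The second expression shows that all $g_c$ together take $O(k)$ gates. Choose
$$y_c=f_{2,c},\qquad y'_a=f_{0,a},\qquad x'_a=f_{1,a},\qquad x_c=g_cD$$
as the variables in Lemma 3. Then $\pi(c,a,c',a')=E_\nu D$, where $\nu$ has digits
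$$(d_0,d_1,d_2,d_3)=(a,\ a',\ c,\ c'-c-1).$$
This is a bijection between quadruples and positions. The quadruples with $c=c'$ correspond to $d_3=k-1$. These positions satisfy $\nu\ge N-k^3\ge L$, so their table relations amount to the single equation $f_{3,k-1}D=0$, which we add to the system.

Let $\mathcal Z$ consist of the other quadruples with $\sigma_\nu=0$. Lemma 3 gives an instance with $k^2+O(k)\le\sqrt L+O(L^{1/4})$ users.

In both cases, (a) and (b) follow from the corresponding parts of Lemma 1, since $N=O(L)$. ∎

## VI. Index Coding Instances with Prescribed Characteristics

**Definition 7 (Computing an Integer).** A scheme $\Sigma$ with a distinguished variable $z$ *computes $n$ on $\sigma$* if

1. $z=n\cdot1$ in every solution of $\Sigma[\sigma]$, over any ring;
2. for every prime $\ell$, $\Sigma[\sigma]$ has a solution over $M_t(\mathbb F_\ell)$ for some $t\ge1$.

**Proposition 2.** *Fix $\Sigma$, and suppose that it computes $n\ge2$ on a word of length $L\ge1$. Then the set of primes dividing $n$ is selected by an instance with at most $\sqrt L+O(L^{1/4})$ users, and by an instance with rate three and $O(\sqrt L)$ users. The same holds for the set of primes not dividing $n$.*

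*Proof.* For the first set, add the equation $z=0$ to $\Sigma$. For the second, add a variable $z'$ and the equation $zz'=1$.

If the characteristic of $\mathbb F_q$ is in the desired set, the enlarged scheme has a solution over some $M_t(\mathbb F_q)$. Proposition 1(a) then gives a code of rate $r$. Both sets are nonempty, so $\beta_{\rm MAIS}=r$.

If the characteristic is outside the desired set, the added equation cannot hold for $z=n\cdot 1$ in a nonzero $\mathbb F_q$-algebra. Proposition 1(b) gives $\lambda_q\ne r$, and hence $\lambda_q>r$. ∎

**Proposition 3.**

*(a) There is one scheme that computes every $n$ on its binary expansion, with $t=1$.*

*(b) There is one scheme that computes $U(\sigma)$ on every word $\sigma$ for which $U(\sigma)$ is defined.*

*Proof.* For (a), use the equation $y=0$ and the loop $(y,z,F_0,F_1)$ with $F_b(Y)=2Y+b$. Part (b) is proved in Appendix B. ∎

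## VII. Lower Bounds and Scalar Codes

**Proposition 4.** *For every prime, $m^+(p)\ge\sqrt{K(p)}-O(1)$. For almost all primes, $m^\pm(p)\ge\sqrt{\log p}-1$.*

*Proof.* An instance with $m$ users is described by a word of length $m(m-1)$, and this length determines $m$. Given the word, compute $\beta_{\rm MAIS}$ and search through all finite fields and all linear codes for one of that rate. If the instance selects $\{p\}$, the search halts in characteristic $p$. Hence $K(p)\le m(m-1)+O(1)$.

For the second claim, there are at most $2^{m^2}$ instances with at most $m$ users, and each selects at most one set. For either sign, the number of primes with $m^\pm(p)\le\sqrt{\log x}-1$ is therefore at most $x\,2^{1-2\sqrt{\log x}}=o(x/\log x)$. ∎

For scalar codes, we use a theorem of Nelson [23, Theorem 2.1]. Take $N$ integer polynomials in $v$ variables, of degree at most $d$, with coefficients of absolute value at most $c$. A *zero pattern* is the set of those polynomials that vanish at some given point over some field. The number of zero patterns, over all fields together, is at most any integer $M$ satisfying
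$$M>\binom{Nd+v}{v}\Big(\log(3M)+N\log\big(c(eN)^d\big)\Big).\tag{5}$$

**Proposition 5.** *Fix $r\ge3$. Then $s_r(p)=O(\log p/\log\log p)$ as $p\to\infty$, and $s_r(p)=\Omega(\log p/\log\log p)$ for almost all primes.*

*Proof.* For the upper bound, we use Brauer's method [24]. Put $b=\lceil\sqrt{\log p}\,\rceil$. Compute $2,\dots,b$ with one gate each, evaluate the base-$b$ expansion of $p$ by Horner's rule, and equate the result to zero. This system has size $O(b+\log p/\log b)=O(\log p/\log\log p)$. It has a solution over every field of characteristic $p$, and none over a nonzero algebra of another characteristic. Apply Lemma 2 with a frame of size three, and then Lemma 1.

For the lower bound, fix $m\ge2$ and $r'\le r$. Consider the primes $p$ selected by an instance with $m$ users and rate $r'$ that has an optimal scalar code. For each such prime, choose an instance and a code, which necessarily has characteristic $p$. Record the zero pattern of the $m^2$ products $W_iH_j$.

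Different primes give different patterns. Indeed, if $p$ and $p'$ gave the same pattern, the code chosen for $p'$ would also be a code of rate $r'$ for the instance chosen for $p$. This contradicts Definition 2.

The products $W_iH_j$ are polynomials with $N=m^2$, $v=2mr'$, $d=2$ and $c=1$. The binomial coefficient in (5) is at most $(2m^2+1)^{2mr}$, so (5) holds with $M=2^{O(rm\log m)}$. Summing over $r'$ and smaller sizes, at most $2^{O(rm\log m)}$ primes have $s_r(p)\le m$. For $m=\lfloor\varepsilon\log x/\log\log x\rfloor$ with a small $\varepsilon=\varepsilon(r)>0$, this number is at most $\sqrt x$ for large $x$. ∎

## VIII. Conclusion

We showed that the least number of users that selects characteristic $p$ is asymptotic to $\sqrt{K(p)}$, and to $\sqrt{\log p}$ for almost all primes. Thus almost every bit of an instance's side information can be used to specify the characteristic. The same order of size is attained at broadcast rate three, where scalar codes need $\Theta(\log p/\log\log p)$ users for almost all primes.

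Three points remain open. The instances with the sharp leading constant have growing rate, and we do not know the constant at rate three. Our lower bound for $m^-(p)$ covers almost all primes, rather than every prime. Finally, the gap $\lambda_q-\beta$ in the excluded characteristics is proved to be positive, but is not estimated.

## Appendix A: Proof of Lemmas 1–3

### A. Proof of Lemma 1

For (a), take $H_i=u_i$ and $W_i=w_i$, and note that the frame is an acyclic set.

For (b), take a sequence of $(t_s,\rho_s)$ codes with $\rho_s/t_s\to r$. For each code, let $H=[H_1\ \cdots\ H_r]$, and let $W$ be obtained by stacking $W_1,\dots,W_r$. Since the frame is independent, $WH=I_{rt_s}$. Thus $HW$ is an idempotent of rank $rt_s$, and
$$\operatorname{rank}(I_{\rho_s}-HW)=\rho_s-rt_s=o(t_s).$$
Put $u_i=WH_i$ and $w_i=W_iH$, viewed as a column and a row of $t_s\times t_s$ blocks. The frame users receive unit vectors, and $w_iu_j-W_iH_j$ has rank $o(t_s)$ for all $i,j$.

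Let $R$ be the quotient of $\prod_sM_{t_s}(\mathbb F_q)$ by the ideal of sequences of rank $o(t_s)$. The sequences just constructed form a solution over $R$. This algebra is nonzero, because the identity has rank $t_s$. It is directly finite, because $\operatorname{rank}(I-XY)=\operatorname{rank}(I-YX)$ for square matrices. ∎

### B. Proof of Lemma 2

Add to $\Pi$ the zero relation $\mathbf1\cdot\mathbf0=0$ and, for every variable $x$, the gates $x=x\mathbf1+\mathbf0$ and $x=\mathbf1x+\mathbf0$. These hold in every solution.

Let $P_{ab}(x)$ and $A_{ab}(x)$ have support $\{a,b\}$, with pivots $a$ and $b$, respectively. For all distinct $a,b,c\in[r]$, do the following.

1. Place $P_{ab}(x)$ on $A_{ab}(x)$ for each variable $x$.
2. Place $P_{ab}(\mathbf1)$ on $A_{ba}(\mathbf1)$.
3. For each zero relation $yx=0$, place $P_{ab}(x)$ on $A_{bc}(y)$.
4. For each gate $z=yx+v$, add a point $P$ with pivot $a$ and a hyperplane $A$ with pivot $c$, both with support $\{a,b,c\}$. Place $P$ on $A_{ab}(x)$ and $A_{ac}(z)$. Place $P_{ac}(v)$, $P_{bc}(y)$ and $P$ on $A$.

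There are $O(s)$ users. In a normalized solution, rule 1 says that
$$P_{ab}(x)=e_a+e_bx_{ab},\qquad A_{ab}(x)=e_b^T-x_{ab}e_a^T$$
for a single element $x_{ab}$. In rule 4, the first four placements say that
$$P=e_a+e_bx_{ab}+e_cz_{ac},\qquad A=e_c^T-v_{ac}e_a^T-y_{bc}e_b^T.$$
The remaining placements in rules 2, 3 and 4 are then equivalent, respectively, to
$$\mathbf1_{ba}\mathbf1_{ab}=1,\qquad y_{bc}x_{ab}=0,\qquad z_{ac}=y_{bc}x_{ab}+v_{ac}.\tag{6}$$
Taking $x_{ab}=x$ proves (a).

For (b), each $\mathbf1_{ab}$ is a unit by (6), so the added zero relation gives $\mathbf0_{ab}=0$. Rescaling by $\operatorname{diag}(\delta_1,\dots,\delta_r)$ replaces $x_{ab}$ by $\delta_bx_{ab}\delta_a^{-1}$. Choose $\delta_1=1$ and $\delta_b=\mathbf1_{1b}^{-1}$ for $b\neq1$. Afterwards, $\mathbf1_{1b}=\mathbf1_{b1}=1$. The gate $\mathbf1=\mathbf1\cdot\mathbf1+\mathbf0$ then gives $\mathbf1_{ac}=\mathbf1_{1c}\mathbf1_{a1}=1$ for the other pairs.

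The added gates now give $x_{ac}=x_{bc}$ and $x_{ac}=x_{ab}$ for all distinct $a,b,c$. Since $r\ge3$, any two ordered pairs of distinct indices are connected by such changes of one index. Thus $x_{ab}$ does not depend on $a,b$, and by (6) these values solve $\Pi$. ∎

### C. Proof of Lemma 3

Start with $\mathcal I(\Pi)$ for $r=5$. Enlarge the frame by coordinates $c^*$, $c\in\mathbb Z_k$, keeping the supports of the existing users. Add the following users.

- A hyperplane $A^*=e_1^T-\sum_c\alpha_ce_{c^*}^T$ with pivot $1$, and a point $P^*=e_5+\sum_ce_{c^*}\alpha'_c$ with pivot $5$. These expressions specify their supports and name their unknown entries.
- For each $c$, a point with pivot $1$ and support $\{1,c^*\}$, placed on $A^*$.
- For each $c$, a hyperplane with pivot $5$ and support $\{5,c^*\}$, on which $P^*$ is placed.
- For each $(c,a)\in\mathbb Z_k^2$, a *data user* with column support $\{1,2,3,c^*\}$ and row support $\{3,4,5,c^*\}$.

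Place data user $(c,a)$ on $A^*$, $A_{12}(x_c)$ and $A_{23}(x'_a)$. Place $P^*$, $P_{45}(y_c)$ and $P_{34}(y'_a)$ on it. Finally, place data user $(c',a')$ on data user $(c,a)$ whenever $(c,a,c',a')\in\mathcal Z$. The total number of users is $k^2+O(k+s)$.

Consider a solution over a directly finite ring, rescaled according to Lemma 2(b). The users in the second and third items force a right inverse of $\alpha_c$ and a left inverse of $\alpha'_c$. Hence these elements are units. The six placements involving data user $(c,a)$ say exactly that
$$u_{c,a}=\big(e_{c^*}+(e_1+e_2x_c+e_3x'_ax_c)\,\alpha_c\big)\gamma_{c,a},$$
$$w_{c,a}=\delta_{c,a}\big(e_{c^*}^T-\alpha'_c\,(e_5^T-y_ce_4^T+y_cy'_ae_3^T)\big)$$
for some elements $\gamma_{c,a},\delta_{c,a}$. Consequently,
$$w_{c,a}u_{c',a'}=\delta_{c,a}\Big([c=c']-\alpha'_c\,\pi(c,a,c',a')\,\alpha_{c'}\Big)\gamma_{c',a'},\tag{7}$$
where $[c=c']$ is $1$ if $c=c'$ and $0$ otherwise.

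The condition $w_{c,a}u_{c,a}=1$ makes $\gamma_{c,a}$ and $\delta_{c,a}$ one-sided invertible, and hence units. For $c\ne c'$, the product (7) therefore vanishes if and only if $\pi(c,a,c',a')=0$. This proves (b).

For (a), use Lemma 2(a), and set all $\alpha_c,\alpha'_c,\gamma_{c,a},\delta_{c,a}$ equal to $1$. Give the users in the second and third items the vectors $e_1+e_{c^*}$ and $e_5^T-e_{c^*}^T$. The remaining conditions follow from (7) and the hypothesis on $\pi$. ∎

## Appendix B: Proof of Proposition 3(b)

We first express a computation as an identity in a finitely presented module. We then use an exterior algebra to turn it into the ring identity $z=n\cdot1$.

### A. The Machine

Two stacks can simulate a Turing machine. We can therefore fix a deterministic machine of the following form.

It has finitely many states, including an initial state $\xi_0$ and a halting state $\xi_*$. Its two stacks have disjoint alphabets $\Gamma_1,\Gamma_2$, with bottom symbols $\bot_1,\bot_2$ and input symbols $b_0,b_1\in\Gamma_1$. A rule
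$$\tau:\ (\xi,\gamma_1,\gamma_2)\to(\xi',\omega_1,\omega_2),\qquad\xi\ne\xi_*,$$
pops the top symbols $\gamma_1,\gamma_2$ and pushes the words $\omega_1,\omega_2$. Each left side has at most one rule.

Some rules are *marked*. We put $\varepsilon_\tau=1$ for these and $\varepsilon_\tau=0$ for the others. If $U(\sigma)=n$, the machine halts on input $\sigma$ after exactly $n$ marked steps. For example, it can compute $n$ in unary and then erase the result, using a marked rule for each erased symbol.

Add a third stack, initially empty, on which each rule pushes its own name. Its alphabet $\Gamma_3$ is the set of rules. Write stacks with the top on the right. A configuration is then a monomial $\mu\xi$, where $\mu$ belongs to the monoid $\mathfrak M=\Gamma_1^*\times\Gamma_2^*\times\Gamma_3^*$. The initial configuration is
$$C_0=\bot_1\bot_2\,b_{\sigma_{L-1}}\cdots b_{\sigma_0}\,\xi_0.$$
Suppose that $U(\sigma)=n$, and let $C_0,\dots,C_T$ be the run. These configurations are distinct, since the third stack of $C_i$ has length $i$.

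### B. The Module

Let $\mathcal M$ be the left $\mathbb Z[\mathfrak M]$-module with two generators $\xi,\bar\xi$ for each state. Its relations are $\xi_*=0$ and, for each rule $\tau$,
$$\gamma_1\gamma_2\,\xi=\omega_1\omega_2\tau\,(\xi'+\varepsilon_\tau\bar\xi'),\qquad\gamma_1\gamma_2\,\bar\xi=\omega_1\omega_2\tau\,\bar\xi'.\tag{8}$$
This presentation does not depend on $\sigma$. Write $\bar C$ for the configuration $C$ with its state barred.

In $\mathcal M$, all $\bar C_i$ are equal. Moreover, $C_T=0$, and $C_i=C_{i+1}+\varepsilon_\tau\bar C_{i+1}$ when the step from $C_i$ uses rule $\tau$. Hence
$$C_0=n\,\bar C_0.\tag{9}$$

Next, fix a prime $\ell$. On the $\mathbb F_\ell$-vector space with basis all monomials $\mu\xi$ and $\mu\bar\xi$, define a linear functional $\varphi$ as follows. Put $\varphi(\bar C_i)=1$. Let $\varphi(C_i)$ be the number of marked steps from $C_i$ to $C_T$, modulo $\ell$. Let $\varphi$ vanish on all other monomials.

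We check that $\varphi$ respects every left multiple of every relation. For $\xi_*=0$, this holds because only $C_T$ has state $\xi_*$ and $\varphi(C_T)=0$. For (8), take $\mu\in\mathfrak M$ and put
$$C=\mu\gamma_1\gamma_2\xi,\qquad C'=\mu\omega_1\omega_2\tau\xi'.$$

- If $C=C_i$, then $i<T$, and determinism gives $C'=C_{i+1}$.
- If $C'=C_i$, then $i\ge1$, and the top of the third stack shows that the preceding step used $\tau$. Cancellation in $\mathfrak M$ gives $C=C_{i-1}$.

Thus either neither configuration occurs in the run, or they are consecutive and joined by $\tau$. In both cases,
$$\varphi(C)=\varphi(C')+\varepsilon_\tau\varphi(\bar C'),\qquad\varphi(\bar C)=\varphi(\bar C').$$
So $\varphi$ is defined on $\mathcal M\otimes\mathbb F_\ell$.

The monomials longer than every $C_i$ span a submodule on which $\varphi$ vanishes. The quotient by this submodule is a finite-dimensional $\mathbb F_\ell[\mathfrak M]$-module $V$. It satisfies the defining relations of $\mathcal M$ and carries a functional with $\varphi(\bar C_0)=1$.

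### C. The Scheme

Take a variable $G_\gamma$ for each stack symbol, and require $G_\gamma$ and $G_{\gamma'}$ to commute when the symbols belong to different stacks. In any ring $R$ containing such elements, put
$$\gamma\circ Y=G_\gamma Y-YG_\gamma.$$
By the Jacobi identity, the operators for different stacks commute. This makes $R$ a left $\mathbb Z[\mathfrak M]$-module.

Add variables $v_\xi,v_{\bar\xi}$, and impose on them the defining relations of $\mathcal M$ under this action. These are finitely many polynomial equations. In any solution, there is a module homomorphism $\theta:\mathcal M\to R$ with $\theta(\xi)=v_\xi$ and $\theta(\bar\xi)=v_{\bar\xi}$.

Add two loops, both with $F_j(Y)=b_j\circ Y$ for $j=0,1$. The first runs from $v_{\xi_0}$ to a new variable $y'$, and the second from $v_{\bar\xi_0}$ to a new variable $\bar y'$. Put $v=\bot_1\circ(\bot_2\circ y')$ and $\bar v=\bot_1\circ(\bot_2\circ\bar y')$. Finally, add variables $J,z$ and the equations
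$$\bar vJ+J\bar v=1,\qquad z=vJ+Jv.\tag{10}$$
This defines a single scheme $\Sigma$.

In every solution of $\Sigma[\sigma]$, we have $v=\theta(C_0)$ and $\bar v=\theta(\bar C_0)$. By (9), $v=n\bar v$, and (10) gives $z=n\cdot1$. This is the first condition of Definition 7.

For the second condition, let $R$ be the algebra of linear operators on the exterior algebra $\bigwedge V$. Then $R\cong M_t(\mathbb F_\ell)$ with $t=2^{\dim V}$. For $u\in V$, let $c(u)$ be left exterior multiplication by $u$. Let $G_\gamma$ be the derivation of $\bigwedge V$ that extends the action of $\gamma$ on $V$, and let $J$ be contraction with $\varphi$. In every characteristic,
$$G_\gamma c(u)-c(u)G_\gamma=c(\gamma u),\qquad c(u)J+Jc(u)=\varphi(u)\cdot1.$$
For symbols of different stacks, the commutator of $G_\gamma$ and $G_{\gamma'}$ is a derivation that vanishes on $V$, so it is zero.

Put $v_\xi=c(\xi)$ and $v_{\bar\xi}=c(\bar\xi)$. The first identity says that $c$ is a module homomorphism, so the relations of $\mathcal M$ hold. Define $y',\bar y'$ by the loops, and $z$ by (10). Then $\bar v=c(\bar C_0)$, and the second identity gives $\bar vJ+J\bar v=\varphi(\bar C_0)=1$. Hence $\Sigma[\sigma]$ has a solution over $M_t(\mathbb F_\ell)$. ∎
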